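\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{L\arabic{lemma}}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{T\arabic{known}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\hI}{\widehat I_{\sigma_n,n}}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\title{Exact Consistency Conditions and Minimax Power of a Copula Based
Kernel Test of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Ghosh, Goswami and Murthy built a distribution-free test of independence
among $d$ random variables by applying a Gaussian kernel to the ranks. They found
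its limit laws for a fixed bandwidth and a smooth copula, and proved consistency
when the bandwidth $\sigma_n$ has a finite positive limit. In this article, we
show that the test is consistent against every alternative if and only if
$n^2\sigma_n^d\to\infty$ and $\sigma_n\le n^{o(1)}$. Under the first of these
conditions, we characterize all sequences of copulas against which it is
consistent. If also $\sigma_n\to0$, we determine the power function uniformly
over all copulas, singular ones included, and prove that the test is
asymptotically minimax, with the exact constant, against alternatives separated
from independence in the underlying dependency measure. Knowledge of the
marginal distributions does not improve the minimax power. The smoothness
assumption is removed from the fixed bandwidth limit laws as well.
\end{abstract}

\section{Introduction}

Rank tests of independence have a long history, and one reason for their
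popularity is that their cut-offs do not depend on the marginal distributions.
Hoeffding (1948) gave an omnibus test of this kind for two variables. Kernel
methods offer another route to omnibus tests, and they extend readily to several
variables (see, e.g., Pfister et al., 2018). P\'oczos et al.\ (2012) combined the
two ideas by measuring a kernel distance between the copula and the uniform
distribution. Roy et al.\ (2019) normalized this distance to get a dependency
measure $I_\sigma$, where $\sigma$ is the bandwidth of a Gaussian kernel, and
used a rank based estimator of $I_\sigma$ as a test statistic. Their Theorem~5
gives its limit laws when $\sigma$ is fixed and the copula has continuous partial
derivatives. Their Theorems~7 and~8 show that the test and its multi-scale
versions are consistent against a fixed alternative when the bandwidths converge
to positive constants.

Detection of fine dependence calls for bandwidths that shrink with the sample
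size. For kernel statistics computed from the raw observations, Li and Yuan
(2019) proved asymptotic normality under the null hypothesis when $\sigma_n\to0$
and $n^2\sigma_n^d\to\infty$, and they attained the minimax separation rate. They
assumed Sobolev densities. Minimax rates over classes of bounded smooth densities
were also obtained by Berrett et al.\ (2021), Albert et al.\ (2022) and Kim et
al.\ (2022), and the first of these papers approximates the power function of a
Fourier basis test on the unit square. Less is known for ranks. Genest et al.\
(2007) computed the power of Cram\'er--von Mises tests under contiguous
parametric alternatives, and Belalia et al.\ (2017) derived null distributions of
statistics based on the Bernstein copula density. Recently, Azadkia and Dette
(2026) found the local power of a different kernel smoothed rank statistic, for
bivariate Gaussian copulas and bandwidths of larger order than $n^{-1/2}$.

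The model for our results is the work of Ermakov (1998, 2003, 2018) on
goodness-of-fit. For chi-square tests with $o(n^2)$ cells, and for kernel tests
in Gaussian white noise, he showed that the power is governed by the distance
that the statistic estimates. He also showed that these tests are asymptotically
minimax against alternatives separated in that distance. We prove statements of
this form for the rank test of Roy et al.\ (2019), in every dimension and with no
assumption on the copula. We further identify exactly those bandwidth sequences
for which this test is consistent against every alternative.

The main difficulty comes from the ranks. A normalized rank misses its population
value by about $n^{-1/2}$, and for $d=2,3$ this error can be much larger than the
bandwidth. Moreover, linearization differentiates the kernel, which appears to
cost a factor $1/\sigma_n$, and an arbitrary copula has no smoothness to absorb
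it. Lemma~\ref{L:rank} shows that this loss does not occur.

Section~2 recalls the measure and its estimator. Section~3 gives the large sample
distributions. Section~4 contains the power function and the conditions for
consistency, and Section~5 deals with optimality. Section~6 is a short
discussion. Proofs are collected in the Appendix.

\section{The dependency measure and its estimator}

Fix $d\ge2$, and let $X_1,\ldots,X_n$ be i.i.d.\ random vectors in $\R^d$ with
continuous marginal distribution functions $F_1,\ldots,F_d$. The copula $C$ is
the distribution of $U_a=(F_1(X_{a1}),\ldots,F_d(X_{ad}))$. The null hypothesis
of independence says that $C=\Pi$, the uniform distribution on $[0,1]^d$. The
uniform distribution on the diagonal of the cube is denoted by $\M$. With
$k_\sigma(x)=\exp(-|x|^2/2\sigma^2)$, where $|\cdot|$ is the Euclidean norm, put
\[
\gamma_\sigma^2(P,P')=\iint k_\sigma(x-y)\,d(P-P')(x)\,d(P-P')(y).
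\]
If $\widehat\nu$ is the characteristic function of the signed measure $\nu=P-P'$,
the Fourier representation of $k_\sigma$ gives
\begin{equation}\label{eq:fourier}
\gamma_\sigma^2(P,P')=\Big(\frac{\sigma}{\sqrt{2\pi}}\Big)^{d}
\int_{\R^d}|\widehat\nu(w)|^2e^{-\sigma^2|w|^2/2}\,dw .
\end{equation}
In particular, $\gamma_\sigma(P,P')>0$ unless $P=P'$.

Let $Y_a$ be the vector of coordinate-wise ranks of $X_a$ divided by $n$, and let
$\widehat C_n$ be the empirical distribution of $Y_1,\ldots,Y_n$. Let $\Pi_n$ and
$\M_n$ be the uniform distributions on the grid $\{1/n,\ldots,1\}^d$ and on its
diagonal. The measure and the estimator of Roy et al.\ (2019) are
\[
I_\sigma(C)=\frac{\gamma_\sigma(C,\Pi)}{\gamma_\sigma(\M,\Pi)},\qquad
\widehat I_{\sigma,n}=
\frac{\gamma_\sigma(\widehat C_n,\Pi_n)}{\gamma_\sigma(\M_n,\Pi_n)} .
\]
Throughout, $\{\sigma_n\}$ is a non-random sequence of bandwidths. Our results
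are expressed through
\[
\Lambda_n(C)=n\,\min(\sigma_n,1)^{1-d/2}\,I_{\sigma_n}^2(C),
\]
which reduces to $nI^2_{\sigma_n}(C)$ for $d=2$.

\section{Large sample distribution of the estimator}

We begin with bandwidths that stay away from zero. Here the classical
linearization of rank statistics with smooth scores (see Ruymgaart et al., 1972)
is enough. It removes the differentiability assumption from Theorem~5 of Roy et
al.\ (2019), and it also covers diverging bandwidths.

\begin{theorem}\label{T:large}
Suppose that $\sigma_n\to\sigma_0\in(0,\infty]$.
\begin{itemize}
\item[(a)] $\E_C|\hI-I_{\sigma_n}(C)|=O(n^{-1/2})$ uniformly over all copulas $C$.
\item[(b)] If $C=\Pi$, then $n\hI^2\law\sum_i\lambda_iZ_i^2$, where the $Z_i$ are
i.i.d.\ $\mathcal N(0,1)$, $\lambda_i\ge0$ and $0<\sum_i\lambda_i<\infty$.
\item[(c)] If $\sigma_0<\infty$ and $C\neq\Pi$ is any fixed copula, then
$\sqrt n\,(\hI-I_{\sigma_n}(C))\law\mathcal N(0,\delta^2)$, where $\delta^2\ge0$
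is given in the proof.
\end{itemize}
\end{theorem}

For vanishing bandwidths, the estimator has to be centred. Define
\[
S_n=n\sigma_n^{1-d/2}\big(\hI^2-\E_\Pi\hI^2\big),\qquad s_d^2=d\,\pi^{d/2-1}.
\]
The centring is explicit. If
$\kappa=n^{-2}\sum_{a,b=1}^n e^{-(a-b)^2/2n^2\sigma^2}$, the independence of the
$d$ rank permutations gives
\[
\E_\Pi\gamma_\sigma^2(\widehat C_n,\Pi_n)
=\frac1n+\frac{n-1}{n}\Big(\frac{n\kappa-1}{n-1}\Big)^d-\kappa^d .
\]
In the next theorem, the copula may change with $n$ in an arbitrary way.

\begin{theorem}\label{T:small}
Suppose that $\sigma_n\to0$ and $n^2\sigma_n^d\to\infty$. Let the sample of size
$n$ have copula $C_n$, where $\{C_n\}$ is any sequence of copulas.
\begin{itemize}
\item[(a)] If $\Lambda_n(C_n)$ is bounded, then
$S_n-\Lambda_n(C_n)\law\mathcal N(0,s_d^2)$.
\item[(b)] If $\Lambda_n(C_n)\to\infty$, then $S_n/\Lambda_n(C_n)\to1$ in
probability.
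\end{itemize}
\end{theorem}

Part (a) contains the null distribution. It requires no contiguity, and every
$C_n$ may be singular with respect to $\Pi$.

\section{Test of independence based on $\hI$}

Let $q_{n,\alpha}$ be the smallest $q$ with $\Pr_\Pi(\hI>q)\le\alpha$. The level
$\alpha$ test rejects when $\hI>q_{n,\alpha}$, or equivalently, when the exact
$p$-value is at most $\alpha$. We write $\beta_{n,\alpha}(C)$ for its power. The
test is called \emph{consistent against $\{C_n\}$} if
$\beta_{n,\alpha}(C_n)\to1$ for every $\alpha\in(0,1)$. Let $\Phi$ be the
standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

For vanishing bandwidths, the power asymptotically depends on the copula only
through the value of the dependency measure.

\begin{theorem}\label{T:power}
If $\sigma_n\to0$ and $n^2\sigma_n^d\to\infty$, then for each $\alpha\in(0,1)$,
\[
\sup_{C}\left|\,\beta_{n,\alpha}(C)-
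\Phi\left(\frac{n\sigma_n^{1-d/2}I^2_{\sigma_n}(C)}{\sqrt{d\,\pi^{d/2-1}}}
-z_\alpha\right)\right|\longrightarrow0,
\]
where the supremum is over all $d$-dimensional copulas.
\end{theorem}

Together with Theorem~\ref{T:large}, this leads to a single criterion for
bandwidths that vanish, converge, diverge or oscillate.

\begin{theorem}\label{T:iff}
Suppose that $n^2\sigma_n^d\to\infty$. The test is consistent against a sequence
of copulas $\{C_n\}$ if and only if $\Lambda_n(C_n)\to\infty$.
\end{theorem}

We can now replace the hypothesis $\sigma_n\to\sigma_0\in(0,\infty)$ in Theorem~7
of Roy et al.\ (2019) by the weakest possible one.

\begin{theorem}\label{T:univ}
Let $\{\sigma_n\}$ be any sequence of positive numbers. The test is consistent
against every fixed copula $C\ne\Pi$ if and only if
\[
n^2\sigma_n^d\to\infty\qquad\text{and}\qquad
\sigma_n=O(n^\epsilon)\ \text{ for every }\epsilon>0 .
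\]
If either condition fails, consistency fails against some copula with an
infinitely differentiable density.
\end{theorem}

The two conditions have different origins. If $\sigma_n=O(n^{-2/d})$, only a
bounded number of pairs of rank vectors are typically within a few bandwidths of
each other. If $\sigma_n\ge1$, the test looks mainly at low order moments. The
proof shows that it is then consistent against $C$ exactly when
$\sigma_n^{2p-4}=o(n)$, where $p\ge2$ is the lowest total degree of a moment on
which $C$ and $\Pi$ differ.

Roy et al.\ (2019) also aggregated $m$ bandwidths
$\sigma_n^{(1)},\ldots,\sigma_n^{(m)}$. Their statistics $T_{Sum}$ and $T_{Max}$
are the sum and the maximum of the $m$ estimators, and these are compared with
their null quantiles. Their FDR test rejects if the ordered $p$-values satisfy
$p_{(i)}<i\alpha/m$ for some $i$. Let $\Lambda_n^{(i)}$ correspond to the $i$-th
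bandwidth. The following result extends their Theorem~8.

\begin{theorem}\label{T:multi}
Let $m$ be fixed, and suppose that $n^2(\sigma_n^{(i)})^d\to\infty$ for each $i$.
The FDR test is consistent against $\{C_n\}$ if and only if
$\max_i\Lambda_n^{(i)}(C_n)\to\infty$. The tests based on $T_{Sum}$ and $T_{Max}$
are consistent if $\min_i\Lambda_n^{(i)}(C_n)\to\infty$.
\end{theorem}

\section{Optimality of the test}

The power in Theorem~\ref{T:power} is the most that can be guaranteed at a given
value of $I_{\sigma_n}$. This remains true for a statistician who knows the
marginals, and hence observes $U_1,\ldots,U_n$.

\begin{theorem}\label{T:minimax}
Suppose that $\sigma_n\to0$ and $n^2\sigma_n^d\to\infty$. Let $r_n\in(0,1]$
satisfy $n\sigma_n^{1-d/2}r_n^2\to\lambda\in[0,\infty]$, and put
$\mathcal A_n=\{C:I_{\sigma_n}(C)\ge r_n\}$. Then
\[
\lim_{n\to\infty}\ \inf_{C\in\mathcal A_n}\beta_{n,\alpha}(C)
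=\Phi(\lambda/s_d-z_\alpha).
\]
Moreover, all tests $\varphi_n=\varphi_n(U_1,\ldots,U_n)\in[0,1]$ with
$\E_\Pi\varphi_n\le\alpha$ satisfy
\[
\limsup_{n\to\infty}\ \inf_{C\in\mathcal A_n}\E_C\varphi_n
\le\Phi(\lambda/s_d-z_\alpha).
\]
\end{theorem}

Guarantees over smoothness classes now reduce to deterministic lower bounds on
$I_\sigma$. For instance, the rate $n^{-2s/(4s+d)}$ of Li and Yuan (2019) and
Berrett et al.\ (2021) is attained from the ranks for every $s>0$. The copula
density need not be bounded, and the marginals need only be continuous.

\begin{corollary}\label{C:sob}
Let $s>0$ and $\sigma_n=n^{-2/(4s+d)}$. Suppose that $C_n$ has a density $c_n$,
that $\{c_n\}$ is a bounded sequence in the Sobolev space $H^s((0,1)^d)$, and
that $n^{2s/(4s+d)}\|c_n-1\|_2\to\infty$. Then the test is consistent against
$\{C_n\}$.
\end{corollary}

\section{Discussion}

We have determined the bandwidths for which the test of Roy et al.\ (2019) is
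consistent against all alternatives and, for each such choice, the sequences of
alternatives that it detects. For vanishing bandwidths, the measure $I_\sigma$
acquires an operational meaning: it fixes the limiting power of the test, and no
other test can guarantee more.

Some questions remain. We have kept the dimension and the number of bandwidths
fixed, and we give no rate of convergence in Theorem~\ref{T:power}. Our condition
for $T_{Sum}$ and $T_{Max}$ is only shown to be sufficient. When $n^2\sigma_n^d$
is bounded, we have shown that some alternatives are missed, but we have not
described those that are detected.

\section*{Appendix}

All arguments below apply equally along subsequences of sample sizes. Put
\[
\chi_j(u,w)=\ind[w_j\le u_j]-u_j,\qquad D_a=Y_a-U_a,\qquad\text{so that}\qquad
D_{aj}=\frac1n\sum_{c=1}^n\chi_j(U_a,U_c).
\]
For every copula, $\int\chi_j(u,w)\,dC(w)=0$. For a function $F$ of $r$ sample
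points, $\Av F$ denotes its average over all ordered $r$-tuples of distinct
indices. The Hoeffding decomposition gives
\begin{equation}\label{E:hoef}
\var(\Av F)\le c_r\sum_{\emptyset\ne A\subseteq\{1,\ldots,r\}}n^{-|A|}\,
\E\big(\E[F(U_1,\ldots,U_r)\mid U_a,\,a\in A]\big)^2 ,\tag{E1}
\end{equation}
where $c_r$ depends only on $r$.

\begin{proof}[\bf Proof of Theorem \ref{T:large}]
Write $\tau=1/\sigma_n$, which converges to some $\tau_0\in[0,\infty)$. The map
$\phi(t)=e^{-t^2/2}(t^i/\sqrt{i!})_{i\ge0}$ from $\R$ to $\ell^2$ is smooth, and
$\langle\phi(s),\phi(t)\rangle=e^{-(s-t)^2/2}$. We have
$\phi(\tau t)=\phi(0)+\tau\phi_\tau(t)$ with
$\phi_\tau(t)=\int_0^t\phi'(\tau s)\,ds$. Define
\[
\Psi_\tau(u)=\sum_{A\subseteq\{1,\ldots,d\},\,|A|\ge2}\tau^{|A|-2}
\bigotimes_{j=1}^d\big\{\ind[j\in A]\,\phi_\tau(u_j)+\ind[j\notin A]\,\phi(0)\big\}.
\]
This function is jointly smooth in $(\tau,u)$, also at $\tau=0$. The difference
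$\bigotimes_j\phi(\tau u_j)-\tau^2\Psi_\tau(u)$ is a sum of functions of single
coordinates. Hence $\gamma_{\sigma_n}(P,P')=\tau^2\|\int\Psi_\tau\,d(P-P')\|$
whenever $P$ and $P'$ have the same one-dimensional marginals. This applies to
all four pairs in the definitions of $I_{\sigma_n}$ and $\hI$.

Let $\theta_\tau(C)=\int\Psi_\tau\,d(C-\Pi)$ and $m_\tau=\|\theta_\tau(\M)\|$.
Then $I_{\sigma_n}(C)=\|\theta_\tau(C)\|/m_\tau$. The function $m_\tau$ is
continuous, and it is positive for $\tau>0$. Since
$\Psi_0(u)=\sum_{j<l}u_ju_lv_{jl}$ with orthonormal vectors $v_{jl}$, we also
have $m_0^2=\binom d2/144>0$.

As $\E|D_a|^2=O(1/n)$, Taylor's formula gives
\[
\int\Psi_\tau\,d\widehat C_n=\frac1n\sum_a\Psi_\tau(U_a)
+\frac1{n^2}\sum_{a,c}F(U_a,U_c)+O_{L^1}(1/n),\qquad
F(u,w)=\sum_j\partial_j\Psi_\tau(u)\chi_j(u,w).
\]
The kernel $F(u,w)-\int F(u',w)\,dC(u')$ is bounded and centred in each argument,
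so its average over all $(a,c)$ has norm $O_{L^2}(1/n)$. Replacing $\Pi_n,\M_n$
by $\Pi,\M$ changes the integrals of $\Psi_\tau$ by $O(1/n)$. Therefore,
uniformly in $C$,
\[
\hI=\frac1{m_\tau}\Big\|\theta_\tau(C)+\frac1n\sum_a\xi_\tau(U_a)\Big\|
+O_{L^1}(1/n),\qquad
\xi_\tau(w)=\Psi_\tau(w)-\int\Psi_\tau\,dC+\int F(u,w)\,dC(u).
\]
The vectors $\xi_\tau(U_a)$ are i.i.d., centred and uniformly bounded, which
proves (a). For fixed $C$, $\xi_\tau\to\xi_{\tau_0}$ uniformly. By the central
limit theorem in Hilbert space, $n^{-1/2}\sum_a\xi_\tau(U_a)$ converges in law to
a centred Gaussian vector with the covariance of $\xi_{\tau_0}(U_1)$.
Differentiating the norm at $\theta=\theta_{\tau_0}(C)\neq0$ gives (c), with
$\delta^2=\var\langle\theta,\xi_{\tau_0}(U_1)\rangle/(m_{\tau_0}\|\theta\|)^2$.

For $C=\Pi$ we get (b), the $\lambda_i$ being the eigenvalues of the covariance
of $\xi_{\tau_0}(U_1)/m_{\tau_0}$. If they were all zero, the continuous function
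$\xi_{\tau_0}$ would vanish. Then $\Psi_{\tau_0}$ would be a sum of functions of
single coordinates, contradicting $m_{\tau_0}>0$.
\end{proof}

From here until the end of the proof of Theorem~\ref{T:small}, we assume that
$\sigma=\sigma_n\to0$, that $n^2\sigma^d\to\infty$ and that $n$ is large. The
notation $x\lesssim y$ means $x\le cy$ with a constant $c$ free of $n$ and $C$.
Put
\[
N=n\sigma,\qquad \eta=\frac1{n\sigma^{d/2}},\qquad\text{so that}\qquad
\eta\to0,\quad \frac1N=\eta\sigma^{d/2-1}\le\eta,\quad\frac1n=\eta\sigma^{d/2}.
\]
On $\R^d$, define
\[
K=\sigma^{-d}k_\sigma,\qquad G(x)=(2/\pi)^{d/4}\sigma^{-d}e^{-|x|^2/\sigma^2},
\qquad\omega(x)=\sigma^{-d}e^{-|x|/\sigma}.
\]
Then $K=G*G$. For fixed $i,p\ge0$, we shall repeatedly use the bound
\begin{equation}\label{E:env}
|x|^pe^{|x|/\sigma}\big(|\nabla^iK(x)|+|\nabla^iG(x)|\big)
\lesssim\sigma^{p-i}\omega(x).\tag{E2}
\end{equation}
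For a copula $C$, let $\nu=C-\Pi$ and
\begin{gather*}
f=G*\nu,\qquad g=K*\nu=G*f,\qquad\rho=\omega*(C+\Pi),\\
\Delta=\sigma^{-d}\gamma_\sigma^2(C,\Pi)=\|f\|_2^2,\qquad
B=1+\sigma^{-d/2}\Delta^{1/2},\qquad V=1+B\Delta .
\end{gather*}
Finally, put $Z_{ab}=U_a-U_b$, and let $t^*=\min(t,1-t)$ for $t\in[0,1]$.

The first lemma takes the place of a bound on the density.

\begin{lemma}\label{L:energy}
For every copula,
\[
\sup\rho\lesssim B,\qquad \E\,\omega(Z_{12})\le\int\rho\,dC\lesssim1+\Delta,\qquad
\int g^2dC\lesssim B\Delta,\qquad\int\rho^2dC\lesssim V.
\]
\end{lemma}

\begin{proof}
Since $\omega(x)\le e\,\omega(x-y)$ for $|y|\le\sigma$, we have
$\omega\lesssim\omega*G$. Hence $\rho\lesssim F+\omega*G*\Pi$, where
$F=\omega*|f|$. Both the supremum and the $L^2$ norm of $\omega*G*\Pi$ are
bounded. By Young's inequality, $\sup F\lesssim\sigma^{-d/2}\Delta^{1/2}$ and
$\|F\|_2\lesssim\Delta^{1/2}$. Thus $\sup\rho\lesssim B$ and
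$\|\rho\|_2\lesssim1+\Delta^{1/2}$. Using also $F^2\lesssim\omega*f^2$, we get
\[
\int F\,dC\le\int|f|\rho\,dx\lesssim1+\Delta,\qquad
\int F^2dC\lesssim\int f^2\rho\,dx\lesssim B\Delta .
\]
The remaining claims follow from $|g|\lesssim F$ and $\rho\lesssim1+F$.
\end{proof}

The next lemma controls the first order effect of ranking. Although the function
in it involves a derivative of $g$, its variance obeys the same bound as that of
$g$. The proof is a commutator estimate in the spirit of Friedrichs (1944).

\begin{lemma}\label{L:rank}
Let $\psi_j(t)=\int\ind[u_j\ge t]\,\partial_jg(u)\,dC(u)$. Then
$\var\,\psi_j(U_{1j})\lesssim B\Delta$.
\end{lemma}

\begin{proof}
Take $j=1$, write $x=(x_1,x')$, and split $C=\Pi+\nu$. The contribution of $\Pi$
to $\psi_1(t)$ is $\int_{[0,1]^{d-1}}\{g(1,u')-g(t,u')\}\,du'$. Its variance is
at most $\|g\|_2^2\lesssim\Delta$. Since $\partial_1g=(\partial_1G)*f$ and
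$\partial_1G$ is odd, the contribution of $\nu$ is
\[
\widetilde\psi(t)=-\int_{\R^d}f(x)\int\ind[u_1\ge t]\,\partial_1G(x-u)\,d\nu(u)\,dx .
\]
If $\ind[u_1\ge t]$ is replaced by $\ind[x_1\ge t]$, this becomes
\[
-\int_{x_1\ge t}f\,\partial_1f\,dx=\frac12\int_{\R^{d-1}}f^2(t,x')\,dx'.
\]
The two indicators differ only if $|x_1-t|\le|x-u|$. In that case, \eqref{E:env}
gives $|\partial_1G(x-u)|\lesssim\sigma^{-1}e^{-|x_1-t|/\sigma}\omega(x-u)$. Put
$A(t)=\int|f(t,x')|\rho(t,x')\,dx'$. As $|f|\lesssim\rho$, we obtain
\[
|\widetilde\psi(t)|\lesssim A(t)+\int_\R\sigma^{-1}e^{-|s-t|/\sigma}A(s)\,ds ,
\]
and so $\|\widetilde\psi\|_2\lesssim\|A\|_2$. The first marginals of $C$ and
$\Pi$ are uniform, whence $\int\rho(t,x')\,dx'\lesssim1$ for all $t$. By the
Cauchy--Schwarz inequality in $x'$,
$\|A\|_2^2\lesssim\int f^2\rho\,dx\lesssim B\Delta$.
\end{proof}

\begin{lemma}\label{L:pair}
Suppose that $\Delta\to0$ along a sequence of copulas. If $h$ is continuous on
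$\R^d$ and $h(z)=O(e^{-|z|})$, then
$\sigma^{-d}\,\E h(Z_{12}/\sigma)\to\int h(z)\,dz$.
\end{lemma}

\begin{proof}
Let $\mu_n$ be $\sigma^{-d}$ times the law of $Z_{12}/\sigma$. Then
\[
(k_1*\mu_n)(z)=\E K(\sigma z-Z_{12})=\int(G*C)(x+\sigma z)\,(G*C)(x)\,dx .
\]
Now $G*C=G*\Pi+f$ converges in $L^2$ to $\|G\|_1$ times the indicator of the
cube. So $k_1*\mu_n$ is uniformly bounded, and it converges pointwise to
$\|G\|_1^2=\int k_1$. The uniform bound shows that the masses which the $\mu_n$
give to unit balls are uniformly bounded. Thus each subsequence has a further
subsequence with a vague limit $\mu$, this limit is a tempered measure, and
integrals of functions like $h$ converge along it. In particular,
$k_1*(\mu-\mathrm{Leb})=0$. The Fourier transform of $k_1$ has no zeros, so $\mu$
is the Lebesgue measure.
\end{proof}

\begin{lemma}\label{L:bin}
Let $X=(\xi-n'p+\theta)/n$, where $\xi\sim\mathrm{Bin}(n',p)$, $n'\le n$ and
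$|\theta|\le1$. For $0\le i\le3$,
\[
\E\big[\,|X/\sigma|^i\,e^{2d|X|/\sigma}\big]\lesssim N^{-i/2}e^{p^*/\sigma}.
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$\E e^{snX}\le\exp(1+ns^2p^*)$. Taking $s=\pm1/(2\sqrt N)$, we get
$\E\exp(\sqrt N|X|/2\sigma)\lesssim e^{p^*/\sigma}$. Once $\sqrt N\ge8d$, we have
$y^ie^{2dy}\lesssim N^{-i/2}e^{\sqrt Ny/2}$ for all $y\ge0$.
\end{proof}

We now expand $T=\sigma^{-d}\gamma_\sigma^2(\widehat C_n,\Pi_n)$. Let
$e_j(u,v,w)=\chi_j(u,w)-\chi_j(v,w)$. Up to sign, this is the centred indicator
that $w_j$ lies between $u_j$ and $v_j$, so that $\int e_j^2\,dC(w)\le|u-v|$. For
$a\ne b$, separating the terms $c=a,b$ gives, almost surely,
\[
Y_a-Y_b=Z_{ab}+D_{ab}+\frac{\vartheta(Z_{ab})}{n},\qquad
D_{ab,j}=\frac1n\sum_{c\ne a,b}e_j(U_a,U_b,U_c),\qquad
\vartheta_j(z)=\operatorname{sgn}z_j-2z_j .
\]
Define
\begin{align*}
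\overline K(u,v)&=K(u-v)-(K*C)(u)-(K*C)(v)+\E K(Z_{12}),\qquad W=\Av\overline K,\\
Q&=\Av\big\{K(Y_a-Y_b)-K(Z_{ab})-\nabla K(Z_{ab})\cdot D_{ab}\big\}.
\end{align*}
A quantity $R$ is called \emph{negligible} if
$\sup_C\E_C|R|/(\eta+\Delta)\to0$.

\begin{lemma}\label{L:exp}
There are constants $b_n$, not depending on $C$, such that
\[
T=b_n+\Delta+W+Q+R
\]
with $R$ negligible. Also, $\E|W|\lesssim\eta(1+\Delta)$ and
$\E|Q|\lesssim(1+\Delta)/N$.
\end{lemma}

\begin{proof}
The quantities $\eta\sigma^{1/2}$, $N^{-2}$, $(1+\Delta)/n$ and
$\eta\{(1+\Delta)/N\}^{1/2}$ are negligible. So is $(B\Delta/n)^{1/2}$, because
\[
B\Delta/n=\sigma^{d/2}\Delta\eta+\Delta^{3/2}\eta
\le(\sigma^{d/2}+\eta^{1/2})(\eta+\Delta)^2 .
\]

\noindent\underline{First step: the pair terms.}
Let $r_i$ be the remainder when $K(Y_a-Y_b)$ is expanded about $Z_{ab}$ up to
order $i-1$, with $r_0=K(Y_a-Y_b)$. Writing $y=|D_a-D_b|/\sigma$, we get
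$|r_i|\lesssim\sigma^{-d}e^{-2|Z_{ab}|/\sigma}y^ie^{2y}$ from \eqref{E:env}.
Given $U_a$ and $U_b$, each coordinate of $D_a-D_b$ is, up to sign, of the form
in Lemma~\ref{L:bin} with $p\le|Z_{ab}|$. Bounding the norm by $d$ times the
largest absolute coordinate, we find
\begin{equation}\label{E:rem}
\E\big[\,|r_i|\mid U_a,U_b\big]\lesssim N^{-i/2}\omega(Z_{ab}),\qquad i=0,2,3.
\tag{E3}
\end{equation}
The case $i=2$, the bound $|\nabla K|/n\lesssim\omega/N$ and
Lemma~\ref{L:energy} give the assertion about $Q$. The assertion about $W$
follows from $\E W^2\lesssim n^{-2}\E K^2(Z_{12})\lesssim\eta^2(1+\Delta)$. The
case $i=0$ shows that $n^{-1}\Av K(Y_a-Y_b)$ is negligible. So, up to negligible
terms and a constant free of $C$,
\[
T=\Av K(Y_a-Y_b)-2\Av(K*\Pi_n)(Y_a).
\]

\noindent\underline{Second step: the boundary terms.}
Write $L=K*\Pi$. Then $L(x)=\prod_j\ell(x_j)$ and
$(K*\Pi_n)(x)=\prod_j\ell_n(x_j)$, where
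$\ell(t)=\sigma^{-1}\int_0^1e^{-(t-s)^2/2\sigma^2}ds$ and $\ell_n$ is the
corresponding Riemann sum. The error bound for the trapezoidal rule gives
$|\ell_n(t)-\ell(t)|\lesssim N^{-1}e^{-t^*/\sigma}+N^{-2}$ on $[0,1]$, and both
functions are bounded. For each $j$, the values $Y_{aj}$ run through
$1/n,\ldots,1$. Therefore replacing $K*\Pi_n$ by $L$ changes $T$ by
$O(n^{-1}+N^{-2})$.

For $i=1,2$, we have $|\ell^{(i)}(t)|\lesssim\sigma^{-i}e^{-2t^*/\sigma}$. Hence
\[
|L(Y_a)-L(U_a)-\nabla L(U_a)\cdot D_a|\lesssim
\sum_je^{-2U_{aj}^*/\sigma}(D_{aj}/\sigma)^2e^{2|D_{aj}|/\sigma}.
\]
By Lemma~\ref{L:bin}, the mean of the right side is $O(\sigma/N)=O(1/n)$. Since
$\E|\nabla L(U_a)|\lesssim1$, the term $c=a$ in $D_a$ also contributes $O(1/n)$.
Thus, up to negligible terms and a constant free of $C$,
\[
T=\Av\Big\{K(Z_{ab})-L(U_a)-L(U_b)+\int L\,d\Pi\Big\}+\frac{n-2}{n}\Av H,
\]
where
\[
H(u,v,w)=\sum_j\big\{\partial_jK(u-v)e_j(u,v,w)
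-\partial_jL(u)\chi_j(u,w)-\partial_jL(v)\chi_j(v,w)\big\}.
\]
The first average equals $\Delta+2n^{-1}\sum_a\{g(U_a)-\int g\,dC\}+W$. By
Lemma~\ref{L:energy}, its middle term has variance $O(B\Delta/n)$ and is
negligible.

\smallskip
\noindent\underline{Third step: $\Av H$ is negligible.}
The kernel $H$ is centred in $w$. So $\Av H$ has mean zero, and only those
conditional expectations in \eqref{E:hoef} that retain $w$ can be non-zero. Since
$\partial_jK$ is odd,
\[
\E[H\mid w]=2\sum_j\int\partial_jg(u)\chi_j(u,w)\,dC(u)
=2\sum_j\Big\{\psi_j(w_j)-\int_0^1\psi_j\Big\}.
\]
By Lemma~\ref{L:rank}, this has second moment $O(B\Delta)$. The terms of $H$
containing $L$ have second moments of order at most
$\int_0^1\sigma^{-2}e^{-4t^*/\sigma}t^*dt\lesssim1$. By \eqref{E:env}, the norm
of $\partial_jK(u-v)e_j(u,v,\cdot)$ in $L^2(C)$ is
$O(\sigma^{-1/2}\omega(u-v))$. Minkowski's inequality and Lemma~\ref{L:energy}
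now give
\[
\E(\E[H\mid u,w])^2=\E(\E[H\mid v,w])^2\lesssim\sigma^{-1}V,\qquad
\E H^2\lesssim\sigma^{-d-1}(1+\Delta).
\]
Consequently,
\[
\E(\Av H)^2\lesssim\frac{B\Delta}{n}+\frac{V}{n^2\sigma}
+\frac{1+\Delta}{n^3\sigma^{d+1}}
\lesssim\frac{B\Delta}{n}+\eta^2\sigma^{d-1}+\frac{\eta^2(1+\Delta)}{N}.\qedhere
\]
\end{proof}

For $d=2$, the term $Q$ has the same order as $W$. The next lemma shows that it
affects only the centring.

\begin{lemma}\label{L:Q}
If $\Delta=O(\eta)$ along a sequence of copulas, then $Q/\eta$ converges in $L^1$
to a constant that depends only on $d$.
\end{lemma}

\begin{proof}
For $d\ge3$, we have $1/N=o(\eta)$, and the limit is $0$ by Lemma~\ref{L:exp}.
Let $d=2$. Then $\eta=1/N$, and $\sigma V=\sigma+\sigma\Delta+\Delta^{3/2}\to0$.
Write $Z=Z_{ab}$. By \eqref{E:rem} with $i=3$, \eqref{E:env} and
$\E[|D_{ab}|\mid U_a,U_b]\lesssim(|Z|/n)^{1/2}$,
\[
Q=\Av\Big\{\frac1n\nabla K(Z)\cdot\vartheta(Z)
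+\frac12\sum_{j,l}\partial_j\partial_lK(Z)\,D_{ab,j}D_{ab,l}\Big\}
+O_{L^1}(N^{-3/2}).
\]
We split the double sum over $c,c'$ in $D_{ab,j}D_{ab,l}$ into two parts.

\smallskip
\noindent\underline{Terms with $c\neq c'$.}
These give bounded multiples of $\Av F$, where
\[
F(u,v,w,w')=\partial_j\partial_lK(u-v)\,e_j(u,v,w)\,e_l(u,v,w').
\]
This kernel is centred in both $w$ and $w'$, and its $L^2$ norm in $(w,w')$ is
$O(\sigma^{-1}\omega(u-v))$. Hence $\E F^2\lesssim\sigma^{-4}$, while
$\E[F\mid u,w,w']$ and $\E[F\mid v,w,w']$ have second moments $O(\sigma^{-2}V)$.
Next,
\[
|e_j(u,v,w)|\le e^{(|u-v|-|w_j-u_j|)/\sigma}+|u-v| .
\]
So, for fixed $w$, Minkowski's inequality and \eqref{E:env} bound the $L^2$ norm
of $\E[F\mid w,w']$ in $w'$ by a multiple of
\[
\sigma^{-1/2}\int\big(\sigma^{-1}e^{-|w_j-u_j|/\sigma}+1\big)\rho(u)\,dC(u).
\]
As the marginals are uniform, the weight in parentheses has a bounded
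$C$-integral in each of $u$ and $w$. The Cauchy--Schwarz inequality gives
$\E(\E[F\mid w,w'])^2\lesssim\sigma^{-1}V$. By \eqref{E:hoef},
\[
N^2\,\E(\Av F)^2\lesssim\sigma V+V/n+N^{-2}\to0 .
\]

\noindent\underline{Terms with $c=c'$.}
Let $\Sigma_{jl}=\int(e_je_l)(U_a,U_b,w)\,dC(w)$. Given $U_a$ and $U_b$, the sum
$n^{-2}\sum_{c\ne a,b}e_je_l$ differs from $\Sigma_{jl}/n$ by
$O(|Z|^{1/2}n^{-3/2})$ in $L^1$. This replacement changes $Q$ by
$O_{L^1}(N^{-3/2})$. Now $\Sigma_{jj}=|Z_j|-Z_j^2$, and
\[
|\Sigma_{12}|\le C\{w:|w-U_a|\le|Z|\}+|Z|^2\le\sigma^2e^{|Z|/\sigma}\rho(U_a)+|Z|^2 .
\]
So we may replace $\Sigma_{jj}$ by $|Z_j|$, $\Sigma_{12}$ by $0$ and
$\vartheta_j(Z)$ by $\operatorname{sgn}Z_j$. The cost in $L^1$ is of order at
most $n^{-1}\E[\omega(Z)(1+\rho(U_a))]\lesssim V/n=o(1/N)$. What remains is
\[
NQ=\Av\sigma^{-2}h(Z_{ab}/\sigma)+o_{L^1}(1),\qquad
h(z)=\tfrac12e^{-|z|^2/2}\sum_{j=1}^2(|z_j|^3-3|z_j|).
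\]
By \eqref{E:hoef} and Lemma~\ref{L:energy}, this average has variance
$O(V/n+\eta^2)$. By Lemma~\ref{L:pair}, its mean tends to $\int h$.
\end{proof}

We shall use the following special case of Theorem~2.1 of de Jong (1987). His
condition that no single index dominates the variance is automatic for i.i.d.\
variables.

\begin{known}\label{K:dj}
For each $n$, let $U_1,\ldots,U_n$ be i.i.d., and let $h_n$ be a symmetric kernel
with $\E[h_n(U_1,U_2)\mid U_1]=0$. Suppose that $W_n=\sum_{a<b}h_n(U_a,U_b)$
satisfies $\E W_n^4/(\E W_n^2)^2\to3$. Then
$W_n/(\E W_n^2)^{1/2}\law\mathcal N(0,1)$.
\end{known}

\begin{proof}[\bf Proof of Theorem \ref{T:small}]
Both $\gamma_\sigma^2(\M,\Pi)$ and $\gamma_\sigma^2(\M_n,\Pi_n)$ are asymptotic
to $\sigma\sqrt{2\pi/d}$. Indeed, this is the order of
$\int_0^1\int_0^1e^{-d(s-t)^2/2\sigma^2}ds\,dt$ and, as $N\to\infty$, of its
Riemann sum. The terms involving $\Pi$ or $\Pi_n$ are $O(\sigma^d)$. Hence, with
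non-random $o(1)$ terms free of the copula,
\begin{equation}\label{E:scale}
S_n=\big(\sqrt{d/2\pi}+o(1)\big)\frac{T-\E_\Pi T}{\eta},\qquad
\Lambda_n=\big(\sqrt{d/2\pi}+o(1)\big)\frac{\Delta}{\eta}.\tag{E4}
\end{equation}
Lemma~\ref{L:exp}, applied to $C_n$ and to $\Pi$, gives
$\E|T-\E_\Pi T-\Delta|=O(\eta)+o(\Delta)$. This proves (b).

In case (a), $\Delta=O(\eta)$. Lemmas~\ref{L:exp} and~\ref{L:Q}, again applied to
$C_n$ and to $\Pi$, give $T-\E_\Pi T=\Delta+W+o_{L^1}(\eta)$. By \eqref{E:scale},
it is enough to show that $W/\eta\law\mathcal N(0,2\pi^{d/2})$.

Write $\overline K_{ab}=\overline K(U_a,U_b)$, and note that $\sigma^{d/2}V\to0$.
Lemmas~\ref{L:energy} and~\ref{L:pair} give
\[
\E\overline K_{12}^2=\E K^2(Z_{12})+O(V)\sim\pi^{d/2}\sigma^{-d},
\]
so that $\E W^2\sim2\pi^{d/2}\eta^2$. In the expansion of
$\E(\sum_{a<b}\overline K_{ab})^4$, a term vanishes if some index occurs only
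once. Two disjoint repeated pairs contribute
$3\binom n2\binom{n-2}2(\E\overline K_{12}^2)^2$. The remaining terms are of
order at most
\[
n^2\,\E\overline K_{12}^4+n^3\,\E\overline K_{12}^2\overline K_{13}^2
+n^3\,\E\overline K_{12}^2|\overline K_{13}\overline K_{23}|
+n^4\,\E\overline K_{12}\overline K_{23}\overline K_{34}\overline K_{41}.
\]
The first expectation is $O(\sigma^{-3d})$. Since
$\E[\overline K_{12}^2\mid U_1]\lesssim\sigma^{-d}(1+\rho(U_1))$, the second is
$O(\sigma^{-2d}V)$. By $2|xy|\le x^2+y^2$, the third is at most the second. By
Schur's test, the integral operator on $L^2(C_n)$ with kernel $K(u-v)$ has norm
at most $\sup K*C_n\lesssim B$. The operator with kernel $\overline K$ is its
compression to centred functions. The fourth expectation is the trace of the
fourth power of this operator, so it is $O(B^2\sigma^{-d})$. After division by
$n^4\sigma^{-2d}$, the last display is therefore
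$O(\eta^2+V/n+\sigma^d+\Delta)$, which tends to $0$. Theorem~\ref{K:dj} completes
the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:power}]
By Theorem~\ref{T:small}(a) with $C_n=\Pi$, the test rejects when $S_n$ exceeds a
cut-off converging to $s_dz_\alpha$. So, by Theorem~\ref{T:small},
$\beta_{n,\alpha}(C_n)\to\Phi(\lambda/s_d-z_\alpha)$ along any subsequence on
which $\Lambda_n(C_n)\to\lambda\in[0,\infty]$. Since $[0,\infty]$ is compact and
the $C_n$ are arbitrary, the supremum tends to $0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:iff}]
Passing to subsequences, we may assume that $\sigma_n\to\sigma_0\in[0,\infty]$.
It suffices to show that the power tends to $1$ if $\Lambda_n(C_n)\to\infty$, and
that
\begin{equation}\label{E:nec}
\lim_{\alpha\to0}\ \limsup_{n\to\infty}\beta_{n,\alpha}(C_n)=0
\quad\text{if $\Lambda_n(C_n)$ is bounded.}\tag{E5}
\end{equation}
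For $\sigma_0=0$, both claims follow from Theorem~\ref{T:power}. For
$\sigma_0>0$, $\Lambda_n$ has the same order as $nI^2_{\sigma_n}$. By
Theorem~\ref{T:large}(a), $\sqrt n\,\hI$ tends to infinity in probability in the
first case, and it is tight in the second. By Theorem~\ref{T:large}(b),
$\sqrt n\,q_{n,\alpha}$ is bounded for each $\alpha$. Its lower limit tends to
infinity as $\alpha\to0$, because the limit law has unbounded support.
\end{proof}

The necessity of $n^2\sigma_n^d\to\infty$ needs a separate argument, since the
expansions above are then unavailable. We use a coupling, which works however
fast the bandwidth decreases.

\begin{lemma}\label{L:sub}
Let $\zeta\not\equiv0$ be a smooth function supported in $[1/4,3/4]$, with
$|\zeta|\le1$ and $\int\zeta=0$. Let $C$ be the copula with density
$1+\prod_j\zeta(u_j)$. If $\sigma_n=O(n^{-2/d})$, then
$\limsup_n\beta_{n,\alpha}(C)<1$ for all sufficiently small $\alpha$.
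\end{lemma}

\begin{proof}
Put $r=n^{-2/d}$, and suppose that $\sigma=\sigma_n\le Ar$. Draw
$U_1',\ldots,U_n'$ from $C$. Obtain $U_1,\ldots,U_n$ by replacing each point that
lies in $\mathcal Q=[1/4,3/4]^d$ by an independent uniform point of $\mathcal Q$.
The $U_a$ then form a sample from $\Pi$. Primes will refer to the first sample.
Up to a non-random term,
\[
n^2\gamma_\sigma^2(\widehat C_n,\Pi_n)=\Gamma_1-2n\Gamma_2,\qquad
\Gamma_1=\sum_{a\ne b}k_\sigma(Y_a-Y_b),\qquad
\Gamma_2=\sum_a\prod_j\upsilon(Y_{aj}),
\]
where $\upsilon(t)=n^{-1}\sum_{i=1}^ne^{-(t-i/n)^2/2\sigma^2}\le1$.

\smallskip
\noindent\underline{First step: $\Gamma_2$ and $\Gamma_2'$ nearly agree.}
If $U'_{aj}\notin[1/4,3/4]$, then $Y_{aj}=Y'_{aj}$. With probability tending to
$1$, all other $Y_{aj}$ and $Y'_{aj}$ lie in $[1/8,7/8]$. At grid points in that
interval, $\upsilon$ differs from the constant
$n^{-1}\sum_{i\in\mathbb Z}e^{-i^2/2n^2\sigma^2}$ by $O(e^{-1/(128\sigma^2)})$.
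So, with probability tending to $1$,
\begin{equation}\label{E:bdry}
2n|\Gamma_2-\Gamma_2'|=O\big(n^2e^{-1/(128\sigma^2)}\big).\tag{E6}
\end{equation}

\noindent\underline{Second step: an upper bound for $\Gamma_1'$.}
We claim that $\Pr(|Y_1'-Y_2'|\le x)\lesssim x^d$ for all $x>0$. The probability
vanishes for $x<1/n$. Otherwise, condition on $U'_1,U'_2$, and let $z$ be the
largest absolute coordinate of $U_1'-U_2'$. The ranks in that coordinate differ
by $1+\xi$, where $\xi\sim\mathrm{Bin}(n-2,z)$. For $n\ge4$,
\[
\Pr(\xi\le nx)\le e\,\E e^{-\xi/(nx)}\le e^{1-z/(4x)}.
\]
The density of $U_1'-U_2'$ is at most $2$, and integration proves the claim.

Choose $\delta\in(0,1]$ so that, with probability at least $7/8$, no two of the
$Y_a'$ are within $\delta r$ of each other. Distinct rank vectors are always at
least $\sqrt d/n$ apart. So, on this event, all distances are at least
$x_0=\max(\delta r,\sqrt d/n)$. Note that $x_0\le\sqrt d\,r$. With
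$w_0=e^{-x_0^2/2\sigma^2}$, we have on the same event
\[
\Gamma_1'/w_0\le\sum_{a\ne b}\exp\{(x_0^2-|Y_a'-Y_b'|^2)/(2A^2r^2)\}.
\]
By the claim, the right side has bounded mean. So there is an integer $m\ge1$,
free of $n$, such that $\mathcal E=\{\Gamma_1'\le mw_0\}$ has probability at
least $3/4$.

\smallskip
\noindent\underline{Third step: $\Gamma_1$ can be larger.}
Let $\epsilon=\delta/(16md^{3/2})$. Divide $\mathcal Q$ into
$J=\lceil1/(2\epsilon r)\rceil^d$ equal cubic cells, which have side at most
$\epsilon r$. Say that $a$ and $b$ collide if $U_a$ and $U_b$ lie in a common
cell. Let $\Xi^+$ count the tuples $(a_1,b_1,\ldots,a_m,b_m)$ of distinct indices
in which every pair $(a_i,b_i)$ collides. Let $\Xi$ count those among them that
also satisfy $|Y_{a_i}-Y_{b_i}|\le x_0$ for all $i$. If $n_1$ is the number of
points in $\mathcal Q$, then
\[
\E[\Xi^+\mid U_1',\ldots,U_n']=n_1(n_1-1)\cdots(n_1-2m+1)J^{-m}
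\longrightarrow\mu:=(\epsilon/2)^{dm}\quad\text{in }L^1 .
\]
Each term of $\E(\Xi^+)^2$ corresponds to a graph on $v\le4m$ indices without
isolated vertices, and hence with at most $v/2$ components. The probability of
all its collisions is at most $J^{-v/2}=O(n^{-v})$. So $\E(\Xi^+)^2$ is bounded.

Now condition on the collisions of a given tuple and on the two points of one of
its pairs. Every coordinate of every other point then has density at most $2$.
So, in each coordinate, the expected number of points between the two is at most
$2n\epsilon r$. Their ranks differ by more than $y=nx_0/\sqrt d\ge1$ only if this
number is at least $\lfloor y\rfloor\ge y/2$. By Markov's inequality, this has
probability at most $4\sqrt d\,\epsilon/\delta$. A union bound over $m$ pairs and
$d$ coordinates gives $\E(\Xi^+-\Xi)\le\frac14\E\Xi^+$.

It follows that $\E[\Xi\,\ind_{\mathcal E}]\ge\mu/2-o(1)$. By the Cauchy--Schwarz
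inequality, $\liminf\Pr(\mathcal E\cap\{\Xi>0\})\ge p_0$ for some $p_0>0$. On
that event, $\Gamma_1\ge2mw_0\ge\Gamma_1'+w_0$. Since $x_0\to0$ and
$\sigma\le An^{-2/d}$, the right side of \eqref{E:bdry} is $o(w_0)$. So, with
probability at least $p_0-o(1)$, the statistic of the sample from $\Pi$ exceeds
that of the sample from $C$. This gives
$\limsup\beta_{n,\alpha}(C)\le\alpha+1-p_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:univ}]
Fix $C\neq\Pi$, and let $\nu=C-\Pi$. For $\sigma\le1$, \eqref{eq:fourier} gives
$\gamma_\sigma^2(C,\Pi)\ge\sigma^d\gamma_1^2(C,\Pi)$, while
$\gamma_\sigma^2(\M,\Pi)=O(\sigma)$. So, when $\sigma_n\le1$, $\Lambda_n(C)$ is
at least a positive multiple of $n\sigma_n^{d/2}$.

Let $p$ be the lowest total degree of a non-zero moment of $\nu$. It is finite
because $\nu\neq0$ has compact support. Then
$\widehat\nu(w)=P(w)+O(|w|^{p+1})$ on $\R^d$, where $P$ is a non-zero homogeneous
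polynomial of degree $p$. By \eqref{eq:fourier},
$\sigma^{2p}\gamma_\sigma^2(C,\Pi)$ has a finite positive limit as
$\sigma\to\infty$. For $C=\M$, we have $p=2$. So, when $\sigma_n\ge1$,
$\Lambda_n(C)$ has the exact order $n\sigma_n^{4-2p}$. The two conditions of the
theorem thus imply $\Lambda_n(C)\to\infty$, and Theorem~\ref{T:iff} gives
consistency.

If the first condition fails, Lemma~\ref{L:sub} applies along a subsequence. If
the second fails, then $\sigma_n\ge n^\epsilon$ along a subsequence for some
$\epsilon>0$. Choose an integer $q$ with $(4q-4)\epsilon\ge1$, and let $P_q$ be
the Legendre polynomial of degree $q$. Since $|P_q|\le1$ on $[-1,1]$, the
function $1+P_q(2u_1-1)P_q(2u_2-1)$ is a copula density, and it has $p=2q$. Along
the subsequence, $\Lambda_n$ is bounded, and consistency fails by
Theorem~\ref{T:iff}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:multi}]
The FDR test rejects whenever one of the $m$ tests rejects at level
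$\alpha/(2m)$. Sufficiency follows by applying Theorem~\ref{T:iff} along
subsequences on which the maximizing index is constant. Conversely, the FDR test
rejects only if one of the $m$ tests rejects at level $\alpha$. If
$\max_i\Lambda_n^{(i)}(C_n)$ is bounded along a subsequence, pass to a further
subsequence on which all bandwidths converge in $[0,\infty]$. By \eqref{E:nec},
the power along it is eventually below $1/2$ when $\alpha$ is small.

If $\min_i\Lambda_n^{(i)}(C_n)\to\infty$, then with probability tending to $1$,
all $m$ estimators exceed their level $\alpha/m$ cut-offs. By the union bound,
the sum and the maximum of these cut-offs are at least the level $\alpha$
cut-offs of $T_{Sum}$ and $T_{Max}$, respectively.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:minimax}]
In view of Theorem~\ref{T:power}, only the upper bound for $\lambda<\infty$ needs
proof. We use priors with random signs, as is usual in minimax testing (see
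Ingster and Suslina, 2003). The limit of the likelihood ratio is identified by
matching second moments, an idea familiar from Janson (1995). Fix
$\mu>\lambda/s_d$, and keep the notation $\sigma,\eta,\Delta$ used above.

\smallskip
\noindent\underline{First step: the prior.}
Let $\mathcal K$ be the operator on $L^2([0,A]^d)$ with kernel $k_1(x-y)$. Let
$\mathcal P$ be the orthogonal projection on functions whose integral over each
single variable vanishes. Then $\mathcal{PKP}$ is the $d$-th tensor power of its
one-dimensional version. In dimension one, $\mathcal K$ has operator norm at most
$\sqrt{2\pi}$, its squared Hilbert--Schmidt norm is asymptotic to $\sqrt\pi A$ as
$A\to\infty$, and $\mathcal K-\mathcal{PKP}$ has rank at most $2$. Hence, in
dimension $d$, $A^{-d}\|\mathcal{PKP}\|_{HS}^2\to\pi^{d/2}$.

We can therefore choose $A$ and finitely many positive eigenvalues $\kappa_i$ of
$\mathcal{PKP}$ so that $v=A^{-d}\sum_i\kappa_i^2$ is as close to $\pi^{d/2}$ as
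we wish. The corresponding orthonormal eigenfunctions $\phi_i$ are bounded, and
they satisfy $\mathcal P\phi_i=\phi_i$ and
$\langle\phi_i,\mathcal K\phi_i\rangle=\kappa_i$. Extend them by zero. Place
$J=\lfloor1/(A\sigma)\rfloor^d$ non-overlapping cubes $x_l+[0,A\sigma]^d$ in the
unit cube. For independent uniform signs $\varepsilon_{li}$, put
\[
c_\varepsilon(u)=1+\sum_{l=1}^J\sum_i\varepsilon_{li}\,(t\eta\kappa_i)^{1/2}\,
\phi_i\Big(\frac{u-x_l}{\sigma}\Big),\qquad t=\frac{\sqrt2\,\pi^{d/4}\mu}{v}.
\]
Since $\sup|c_\varepsilon-1|=O(\eta^{1/2})$ and $\mathcal P\phi_i=\phi_i$, this
is a copula density for large $n$.

For this copula, $\Delta$ is a quadratic form in the signs. Its matrix has order
$O(\sigma^{-d})$, operator norm $O(\eta\sigma^d)$ and trace
$t\eta\sigma^dJ\sum_i\kappa_i^2\sim tv\eta$. So $\Delta/\eta$ has mean $tv+o(1)$
and variance $O(\sigma^d)$. By \eqref{E:scale}, $\Lambda_n/s_d\to\mu$ in prior
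probability. Let $\mathcal R_n=\E_\varepsilon\prod_ac_\varepsilon(U_a)$ be the
likelihood ratio of the mixture. With an independent copy $\varepsilon'$ of the
signs,
\begin{align*}
\E_\Pi\mathcal R_n^2
&=\E\Big(1+t\eta\sigma^d\sum_{l,i}\kappa_i\varepsilon_{li}\varepsilon'_{li}\Big)^n
\le\prod_{l,i}\cosh(t\sigma^{d/2}\kappa_i)\\
&\le\exp\Big(\frac{t^2\sigma^dJ}{2}\sum_i\kappa_i^2\Big)
\longrightarrow\exp(\mu^2\pi^{d/2}/v).
\end{align*}
A diagonal argument, in which $v\to\pi^{d/2}$ slowly with $n$, now produces
priors for which $\Lambda_n/s_d\to\mu$ in probability and
$\limsup\E_\Pi\mathcal R_n^2\le e^{\mu^2}$. The mass they give to $\mathcal A_n$
tends to $1$.

\smallskip
\noindent\underline{Second step: the likelihood ratio.}
Theorem~\ref{T:small}(a) holds along every sequence of copulas. So $S_n/s_d$ is
asymptotically $\mathcal N(\mu,1)$ under the mixture, while it is asymptotically
$\mathcal N(0,1)$ under $\Pi$. Let $Z\sim\mathcal N(0,1)$,
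$h(z)=e^{\mu z-\mu^2/2}$ and $h_b=\min(h,b)$. Then
\begin{align*}
\limsup_n\E_\Pi\{\mathcal R_n-h_b(S_n/s_d)\}^2
&\le e^{\mu^2}-2\E h_b(Z+\mu)+\E h_b^2(Z)\\
&=\E\{h(Z)-h_b(Z)\}^2 .
\end{align*}
Letting $b\to\infty$, we see that $\mathcal R_n\law h(Z)$ under $\Pi$, with
bounded second moments. Put $y=h(z_\alpha)$. For any tests $\varphi_n$ of level
$\alpha$,
\[
\E_\Pi\varphi_n\mathcal R_n\le y\alpha+\E_\Pi(\mathcal R_n-y)_+
\longrightarrow y\alpha+\E(h(Z)-y)_+=\Phi(\mu-z_\alpha).
\]
The left side is at least $\inf_{\mathcal A_n}\E_C\varphi_n-o(1)$. Now let
$\mu\downarrow\lambda/s_d$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:sob}]
Here $\eta=\sigma^{2s}$, and $\delta_n=\|c_n-1\|_2$ satisfies
$\delta_n/\sigma^s\to\infty$. There is an extension operator from the cube to
$\R^d$ that is bounded on $H^k$ for every integer $k\ge0$ (Stein, 1970,
Chapter~VI), and hence on $H^s$ by interpolation. Applied to $c_n-1$, it gives a
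function $h$ with $\|h\|_2=O(\delta_n)$ and $\|h\|_{H^s}=O(1)$. Let $h_0$ be the
part of $h$ with frequencies $|w|\le1/\sigma$. Then $\|h-h_0\|_2=O(\sigma^s)$, so
that $\int_{[0,1]^d}(c_n-1)h_0\ge\delta_n^2/2$ for large $n$. By Plancherel's
theorem and \eqref{eq:fourier}, the same integral is $O(\Delta^{1/2}\delta_n)$.
Thus $\Delta/\eta\to\infty$, and the result follows from \eqref{E:scale} and
Theorem~\ref{T:iff}.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Albert M, Laurent B, Marrel A, Meynaoui A (2022) Adaptive test of independence
based on HSIC measures. Ann Statist 50:858--879

Azadkia M, Dette H (2026) Kernel estimation of Chatterjee's dependence
coefficient. arXiv:2602.14206

Belalia M, Bouezmarni T, Lemyre FC, Taamouti A (2017) Testing independence based
on Bernstein empirical copula and copula density. J Nonparametr Stat 29:346--380

Berrett TB, Kontoyiannis I, Samworth RJ (2021) Optimal rates for independence
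testing via $U$-statistic permutation tests. Ann Statist 49:2457--2490

de Jong P (1987) A central limit theorem for generalized quadratic forms. Probab
Theory Related Fields 75:261--277

Ermakov MS (1998) Asymptotic minimaxity of chi-square tests. Theory Probab Appl
42:589--610

Ermakov MS (2003) On asymptotic minimaxity of kernel-based tests. ESAIM Probab
Stat 7:279--312

Ermakov MS (2018) On consistency of nonparametric tests. arXiv:1807.09076

Friedrichs KO (1944) The identity of weak and strong extensions of differential
operators. Trans Amer Math Soc 55:132--151

Genest C, Quessy JF, R\'emillard B (2007) Asymptotic local efficiency of
Cram\'er--von Mises tests for multivariate independence. Ann Statist 35:166--191

Hoeffding W (1948) A non-parametric test of independence. Ann Math Statist
19:546--557

Ingster YI, Suslina IA (2003) Nonparametric Goodness-of-Fit Testing Under
Gaussian Models. Springer, New York

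Janson S (1995) Random regular graphs: asymptotic distributions and contiguity.
Combin Probab Comput 4:369--405

Kim I, Balakrishnan S, Wasserman L (2022) Minimax optimality of permutation
tests. Ann Statist 50:225--251

Li T, Yuan M (2019) On the optimality of Gaussian kernel based nonparametric
tests against smooth alternatives. arXiv:1909.03302

Pfister N, B\"uhlmann P, Sch\"olkopf B, Peters J (2018) Kernel-based tests for
joint independence. J R Stat Soc Ser B 80:5--31

P\'oczos B, Ghahramani Z, Schneider J (2012) Copula-based kernel dependency
measures. In: Proceedings of the 29th International Conference on Machine
Learning

Roy A, Ghosh AK, Goswami A, Murthy CA (2019) Some new copula based
distribution-free tests of independence among several random variables.
arXiv:1903.08987 (later published in Sankhy\=a A; theorem numbers refer to the
arXiv text)

Ruymgaart FH, Shorack GR, van Zwet WR (1972) Asymptotic normality of
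nonparametric tests for independence. Ann Math Statist 43:1122--1135

Stein EM (1970) Singular Integrals and Differentiability Properties of Functions.
Princeton University Press, Princeton

\endgroup
\end{document}
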